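\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{claimproof}{\par\noindent\textit{Proof:}\ }{\hfill$\lhd$\par\medskip}

\newcommand{\Sig}{\ensuremath{\Sigma_2^p}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\construction}{\par\smallskip\noindent\textbf{Construction.}\ }
\newcommand{\correctness}{\par\smallskip\noindent\textbf{Proof of correctness.}\ }

\title{Core Existence in Altruistic Hedonic Games Is $\Sigma_2^p$-Complete\\ under Equal and Altruistic Treatment}
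\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an altruistic hedonic game, the players are the vertices of a network of friends, and they judge a coalition partly by how their friends value it. Rothe and Schlotter completed the proof that verifying core stability in these games is \conp-complete, and they asked how hard it is to decide whether a core-stable, or a strictly core-stable, coalition structure exists at all. We show that both problems are \Sig-complete for average- and minimum-based equal-treatment and altruistic-treatment preferences. In the two minimum-based models this holds even for networks of bounded degree. Our proof shows that each of the four models is universal: Every hedonic game with strict preferences can be translated into a network of friends whose core is in bijection with the core of that game. It also shows that verifying strict core stability is \conp-complete in these models. Except for the degree bound, all of this carries over to sum-based altruistic coalition formation games under equal and altruistic treatment.
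\end{abstract}

\section{Introduction}

A hedonic game asks how a set of players should be partitioned into coalitions when each player cares only about who else is in its coalition. The standard test for such a partition is \emph{core stability}: No group of players should be able to leave and form a coalition that all of them prefer. The test raises two questions. Does a given partition pass it? And does any partition pass it? These are the \emph{verification} and the \emph{existence} problem; see Aziz and Savani~\cite{AS} for background.

We study the existence problem for the \emph{altruistic hedonic games} (AHGs) of Nguyen \emph{et al.}~\cite{NRRRS}, Wiechers and Rothe~\cite{WR}, and Kerkmann \emph{et al.}~\cite{KNR}. An AHG is given by an undirected network of friends. As in the friend-oriented games of Dimitrov \emph{et al.}~\cite{DBHS}, a player values a coalition first by the number of its friends there and then by the number of its enemies. The player's utility combines this valuation with the average or the minimum of the valuations of its friends in the coalition. Its own valuation comes first under \emph{selfish-first} (SF) preferences, counts like that of a friend under \emph{equal treatment} (EQ), and only breaks ties under \emph{altruistic treatment} (AL). The minimum-based EQ model is also the loyal variant of symmetric friend-oriented games in the sense of Bullinger and Kober~\cite{BK}. In the \emph{altruistic coalition formation games} (ACFGs) of Kerkmann \emph{et al.}~\cite{KCR}, friends in other coalitions count as well.

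Verification of core stability is well understood. It is \conp-complete for SF AHGs~\cite{KNR}, for ACFGs~\cite{KCR,HKR}, and, by the recent work of Rothe and Schlotter~\cite{RS}, for the four EQ and AL models of AHGs. Existence is trivial under SF preferences, since the connected components of the network form a strictly core-stable partition~\cite{KNR}. For EQ and AL preferences, the question goes back to the paper that introduced the model~\cite{NRRRS}, and Miles~\cite{Mil} suspected that the core is always nonempty in the average-based case. Rothe and Schlotter~\cite{RS} list as open the complexity of core existence, of strict core existence, and of strict core verification.

The closest results concern other classes of games. Core existence is \Sig-complete for additively separable games, as shown by Woeginger~\cite{Woe}. Peters~\cite{Pet} extended this to the strict core and to sparse symmetric games. Similar results hold for games with friends, enemies, and neutral players~\cite{OBISY} and for simple symmetric fractional games~\cite{ABBHOP}. These reductions do not apply to AHGs, where there are no weights and no neutral players, and where one friend outweighs all enemies in every valuation.

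We settle the three open problems for all four EQ and AL models of AHGs: Core existence and strict core existence are \Sig-complete, and strict core verification is \conp-complete (Theorem~\ref{thm:main}). Unless the polynomial hierarchy collapses, there are thus no efficiently checkable certificates for a nonempty core, and none for an empty core. These results follow from a simulation theorem (Theorem~\ref{thm:sim}), which also shows that the core of any hedonic game with strict preferences reappears as the core of a network of friends (Corollary~\ref{cor:universal}). So on the same networks on which selfish-first players can always be partitioned stably, more altruistic players can reproduce any conflict of strict preferences. Section~\ref{sec:acfg} extends the simulation to sum-based EQ and AL ACFGs, and shows that minimum-based EQ ACFGs always have a nonempty core.

\section{Preliminaries}

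Let $N$ be a set of $n$ players. A \emph{coalition} is a nonempty subset of~$N$, a \emph{coalition structure} $\Gamma$ is a partition of~$N$, and $\Gamma(i)$ is the coalition containing~$i$. In a \emph{hedonic game}, each player has a weak order over the coalitions containing it. Throughout, ``prefers'' means ``strictly prefers.'' A coalition $C$ \emph{blocks} $\Gamma$ if every $i\in C$ prefers $C$ to~$\Gamma(i)$. It \emph{weakly blocks} $\Gamma$ if every $i\in C$ weakly prefers $C$ to $\Gamma(i)$ and some member prefers it. We call $\Gamma$ \emph{core-stable} if no coalition blocks it, and \emph{strictly core-stable} if no coalition weakly blocks it. These structures form the \emph{core} and the \emph{strict core}, respectively.

To treat both notions at once, we call $\Gamma$ \emph{firm} if every coalition $C\notin\Gamma$ has a member $i$ who prefers $\Gamma(i)$ to~$C$. A firm structure is strictly core-stable, and a strictly core-stable structure is core-stable.

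An AHG is given by a simple graph $G$ on~$N$, the \emph{network of friends}. Let $F_i$ be the set of neighbors (\emph{friends}) of~$i$; all other players are \emph{enemies} of~$i$. For $i\in C$, write $d_C(i)=|F_i\cap C|$. Each friend is worth $n$ and each enemy~$-1$, so the \emph{valuation} of $i$ for $C$ is
\[
\val_i(C)=(n+1)\,d_C(i)-|C|+1 .
\]
Under EQ preferences, the utility of $i$ is the average or the minimum of $\val_j(C)$ over $j\in(F_i\cap C)\cup\{i\}$. Under AL preferences, it is $\val_i(C)$ plus $w$ times the average or the minimum of $\val_j(C)$ over $j\in F_i\cap C$. Here $w\ge n^4$, and an empty average or minimum is zero. This defines \emph{average-based} and \emph{min-based EQ} and \emph{AL AHGs}, which we call \emph{the four models}. We study the following problem for them.

\begin{center}\small
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{\textsc{(Strict-)Core-Existence}}\\
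\midrule
\textbf{Given:} & A network of friends.\\
\textbf{Question:} & Is there a (strictly) core-stable coalition structure?\\
\bottomrule
\end{tabular}
\end{center}

Utilities can be compared in polynomial time, so both existence problems belong to $\Sig=\mathrm{NP}^{\mathrm{NP}}$, and the verification problems belong to~\conp.

It is convenient to aggregate degrees instead of valuations. The \emph{score} $\sigma_i(C)$ is the average or the minimum, according to the model, of $d_C(j)$ over $j\in (F_i\cap C)\cup\{i\}$ (for EQ) or over $j\in F_i\cap C$ (for AL). It is zero if $i$ has no friend in~$C$. Put
\[
\lambda_i(C)=(n+1)\,\sigma_i(C)-|C|+1 .
\]

\begin{observation}\label{obs:score}
In each of the four models, $i$ prefers $C$ to $C'$ whenever $\lambda_i(C)\ge\lambda_i(C')+1$. In the min-based models, a player therefore prefers a higher score and, for equal scores, a smaller coalition.
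\end{observation}

\begin{proof}
The EQ utility is $\lambda_i(C)$. If $i$ has a friend in~$C$, the AL utility is $\val_i(C)+w\lambda_i(C)$, and both terms are positive. Otherwise it is $\lambda_i(C)\le 0$. Since any two valuations differ by less than $n^2\le w$, the first statement follows. The second holds because min-based scores are integers and sizes differ by less than~$n$.
\end{proof}

\begin{example}\label{ex:score}
Let $G$ consist of a triangle $T=\{a,b,c\}$ and a fourth player whose only friend is~$c$. In both min-based models, the scores of $a,b,c$ are $2,2,1$ in $N$ and $2,2,2$ in~$T$. As $T$ is smaller, it blocks~$\{N\}$. In the average-based models it does not, because $a$ profits from the additional friend of~$c$. Indeed, $\lambda_a(T)=8$, whereas $\lambda_a(N)$ is $26/3$ for EQ and $19/2$ for AL.
\end{example}

Finally, a \emph{symmetric additive game} is a hedonic game given by integer weights $\omega(a,b)=\omega(b,a)$. The utility of player $a$ in a coalition $S$ is $\omega_a(S)=\sum_{b\in S\setminus\{a\}}\omega(a,b)$.

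\section{Core Existence in AHGs}

A reduction for verification may prescribe a coalition structure. A reduction for existence has to control all of them, including those that tear the gadgets apart. We separate this task from the logic of the reduction by passing through a class of games in which preferences can be chosen freely. It is a variant of the graphical hedonic games of Peters~\cite{PetG}.

A \emph{local game} $L$ consists of a graph $H$ on a set $X$ of \emph{agents} and, for each agent~$x$, a strictly ordered list of distinct nonempty subsets of its neighborhood~$N_H(x)$. The \emph{view} of $x$ in a set $Y\ni x$ is $Y\cap N_H(x)$. A nonempty set $Y\subseteq X$ is \emph{admissible} if the view of each member is on that member's list. It is a \emph{team} if, in addition, $H[Y]$ is connected. The \emph{components} of an admissible set $Y$ are the vertex sets of the connected components of~$H[Y]$. They are teams, and each agent has the same view in its component as in~$Y$.

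An \emph{outcome} $\pi$ is a set of pairwise disjoint teams. An agent not covered by $\pi$ has the empty view, which is worse than every listed view. A team $Y$ \emph{blocks} $\pi$ if all its members have a better view in $Y$ than in~$\pi$. The outcome is \emph{stable} if no team blocks it. It is \emph{firm} if every team $Y\notin\pi$ has a member whose view is worse in $Y$ than in~$\pi$.

A game $I$ \emph{simulates} $L$ if there is an injective map $\pi\mapsto\Gamma_\pi$ from the outcomes of $L$ to the coalition structures of $I$ such that
\begin{enumerate}[label=(S\arabic*),nosep]
\item every core-stable coalition structure of $I$ equals $\Gamma_\pi$ for a stable outcome~$\pi$, and
\item $\Gamma_\pi$ is firm whenever $\pi$ is firm.
\end{enumerate}

\begin{theorem}\label{thm:sim}
In each of the four models, every local game $L$ is simulated by an AHG. The AHG and the map $\pi\mapsto\Gamma_\pi$ can be computed in polynomial time. In the min-based models, the maximum degree of the network is bounded by a function of the maximum degree of~$H$.
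\end{theorem}

We prove this in Sections~\ref{sec:min} and~\ref{sec:avg}. Our main result is derived from it in Section~\ref{sec:local}.

\begin{theorem}\label{thm:main}
For average-based and min-based EQ and AL AHGs, \textsc{Core-Existence} and \textsc{Strict-Core-Existence} are \Sig-complete, and verifying strict core stability is \conp-complete. In the min-based models, this remains true for networks whose maximum degree is at most a suitable constant.
\end{theorem}

Universality is a direct consequence of Theorem~\ref{thm:sim}.

\begin{corollary}\label{cor:universal}
Let $J$ be a hedonic game with strict preferences. In each of the four models there is an AHG whose core equals its strict core and is in bijection with the core of~$J$. It can be computed in polynomial time from the players' ordered lists of the coalitions that they prefer to being alone.
\end{corollary}

\begin{proof}
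Let $H$ be the complete graph on the players of~$J$. Let $x$ list the sets $C\setminus\{x\}$ for all $C$ that it prefers to~$\{x\}$, in its order of preference. Reading uncovered agents as singletons, the stable outcomes are exactly the core-stable structures of~$J$. A team $Y\notin\pi$ gives each member a view different from its view in~$\pi$, so every stable outcome is firm. Now apply Theorem~\ref{thm:sim}.
\end{proof}

In particular, the core can be empty in all four models. Take three players in a cycle, each of whom prefers a pair with its successor to a pair with its predecessor, this to being alone, and being alone to the grand coalition.

\subsection{Local Games and Their Encodings}\label{sec:local}

We first show that local games are hard. Let $\varphi$ be a formula in conjunctive normal form whose variables are divided into \emph{outer} and \emph{inner} ones. Suppose that each clause has at most three literals and that each literal occurs once or twice. Call an assignment of the outer variables \emph{refuting} if it cannot be extended to a satisfying assignment of~$\varphi$. Deciding whether a refuting assignment exists is \Sig-hard; this is \cite[Proposition~1]{Pet} with the matrix of the formula negated. Without outer variables, the question is whether $\varphi$ is unsatisfiable, which is \conp-hard~\cite{Tov}. The chain of clause agents in the next proof follows Peters~\cite{Pet}.

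\begin{lemma}\label{lem:hard}
From $\varphi$ one can compute in polynomial time a local game $L$ whose graph has maximum degree at most five, and from an assignment $\alpha$ of the outer variables an outcome~$\pi_\alpha$, with the following properties. If $\alpha$ is refuting, then $\pi_\alpha$ is firm. If $L$ has a stable outcome, then a refuting assignment exists.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_s$ be the clauses, where $s\ge1$.

\construction
The agents are the clauses, the literals, four agents $c_0,t_1,t_2,t_3$, and two agents $\xi',\xi''$ for each outer variable~$\xi$. The graph $H$ contains the path $(t_1,c_0,c_1,\dots,c_s)$, the triangle $(t_1,t_2,t_3)$, and the 4-cycle $(\xi,\bar\xi,\xi',\xi'')$ for each outer variable~$\xi$. Moreover, each literal $\ell$ is adjacent to its negation and to the set $\mathrm{Cl}(\ell)$ of clauses containing it. Write $u^+$ and $u^-$ for the successor and the predecessor of $u$ on its triangle or 4-cycle. The lists are as follows.
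\[
\begin{array}{ll}
c_0: & \{c_1\}\succ\{t_1\},\\
c_j\ (j\ge 1): & \text{its path neighbors plus any nonempty set of its literals, in any order},\\
t_1: & \{c_0\}\succ\{t_2\}\succ\{t_3\},\\
\text{outer literal }\ell: & \{\ell^+\}\succ \mathrm{Cl}(\ell)\succ\{\ell^-\},\\
\text{inner literal }\ell: & \mathrm{Cl}(\ell),\\
\text{any other agent }u: & \{u^+\}\succ\{u^-\}.
\end{array}
\]
Each of the two perfect matchings of a 4-cycle pairs one of $\xi,\bar\xi$ with its predecessor and the other with its successor. Let $\pi_\alpha$ consist of $\{t_1,c_0\}$, $\{t_2,t_3\}$, and, in each 4-cycle, the perfect matching that pairs the true literal with its predecessor.

\correctness
The teams are the pair $\{t_1,c_0\}$, the pairs $\{u,u^+\}$, and the \emph{long teams} $\{c_0,\dots,c_s\}\cup\Lambda$, where $\Lambda$ is a set of literals that meets every clause and contains no complementary pair. All these sets are clearly teams. Conversely, a team containing a clause contains $c_0,\dots,c_s$. Then $c_0$ has the view $\{c_1\}$ and each literal $\ell$ in the team has the view $\mathrm{Cl}(\ell)$, so by connectivity the team is long. In a team without clauses all views are singletons, so it is one of the pairs.

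Let $\alpha$ be refuting. We find in each team outside $\pi_\alpha$ an agent who loses its top choice. For a pair in the triangle, this is~$t_1$. For a pair $\{u,u^+\}$ in a 4-cycle, it is~$u^+$. A long team contains a false outer literal, as otherwise $\alpha$ and $\Lambda$ would extend to a satisfying assignment, and this literal is paired with its successor in~$\pi_\alpha$. Hence $\pi_\alpha$ is firm.

Now let $\pi$ be stable. If $\{t_1,c_0\}\notin\pi$, then some agent $u$ of the triangle is uncovered, and $\{u^-,u\}$ blocks. So $\{t_1,c_0\}\in\pi$, and $\pi$ contains no long team. Likewise, an uncovered agent $u$ on a 4-cycle would block together with~$u^-$. So each 4-cycle is perfectly matched. Let $\alpha$ make those outer literals true that are paired with their predecessors. If $\alpha$ extended to a satisfying assignment, the long team containing all true literals would block~$\pi$. Hence $\alpha$ is refuting.
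\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:sim}]
Let $I$ be the AHG that simulates the game of Lemma~\ref{lem:hard}. If $\alpha$ is refuting, then $\Gamma_{\pi_\alpha}$ is firm, so the core and the strict core of $I$ are both nonempty. If no assignment is refuting, both are empty by~(S1). This proves \Sig-hardness. If $\varphi$ has no outer variables and $\alpha$ is the empty assignment, then $\Gamma_{\pi_\alpha}$ is strictly core-stable if and only if $\varphi$ is unsatisfiable. This proves \conp-hardness. The degree bound follows because $H$ has maximum degree at most five.
\end{proof}

We next describe a pattern shared by our simulations. An \emph{option} is a pair $o=(x,S)$ where $S$ is on the list of~$x$. We say that $x$ \emph{owns} $o$ and that $o$ \emph{requires} the agents in~$S$. The \emph{rank} $\rho(o)\ge1$ is the position of $S$ on the list, counted from the worst entry. Distinct options $(x,S)$ and $(x',S')$ \emph{clash} if $x=x'$, or $x'\in N_H(x)\setminus S$, or $x\in N_H(x')\setminus S'$. For an admissible set~$Y$, let $O(Y)=\{(x,Y\cap N_H(x))\mid x\in Y\}$. No two options in $O(Y)$ clash, and the following converse holds.

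\begin{observation}\label{obs:select}
Let $\emptyset\ne Y\subseteq X$, and let $Q$ be a set of options no two of which clash. Suppose that every agent in $Y$ owns an option in~$Q$, and that $Y$ contains the owner and all required agents of every option in~$Q$. Then $Y$ is admissible and $Q=O(Y)$.
\end{observation}

\begin{proof}
Each $x\in Y$ owns exactly one option $(x,S)\in Q$, and $S\subseteq Y$. An agent in $(Y\cap N_H(x))\setminus S$ would own an option in $Q$ that clashes with $(x,S)$. So $S$ is the view of $x$ in~$Y$.
\end{proof}

Let $m\ge2$ be the least integer such that every agent owns at most $m$ options and is required by at most $m$ options, and every option requires at most $m$ agents and clashes with at most $m$ options. Then $m$ is polynomially bounded in the size of~$L$. If $H$ has maximum degree $\Delta\ge1$, then $m\le(\Delta+1)2^\Delta$.

Consider a hedonic game $I$ with the following players. The set $B$ of \emph{base players} is the disjoint union of $X$ and of a nonempty set $B_o$ for each option~$o$. In addition, each $v\in B$ has its own nonempty set $P_v$ of \emph{private players}. Put $P_v^+=P_v\cup\{v\}$. The \emph{home} of $v$ is $P_v^+$, and the \emph{home} of each player in $P_v$ is~$P_v$. Homes play the role of the helper players in~\cite{Pet} and of the gadgets in~\cite{RS}: They fix a utility that any other coalition has to match. A coalition is \emph{feasible} if each member weakly prefers it to its home. The \emph{lift} of an admissible set $Y$ is
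\[
\widehat Y=Y\cup\bigcup_{o\in O(Y)}B_o .
\]
We say that $I$ \emph{encodes} $L$ if the following conditions hold.
\begin{enumerate}[label=(E\arabic*),itemsep=0pt]
\item Every coalition in a core-stable coalition structure is feasible.
\item Every feasible coalition is a lift or has the form $P_v$ or~$P_v^+$.
\item The members of $P_v$ prefer $P_v^+$ to~$P_v$. The members of a lift prefer it to their homes.
\item If $Y$ and $Z$ are admissible and $x\in Y\cap Z$ has a better view in $Y$ than in~$Z$, then $x$ prefers $\widehat Y$ to~$\widehat Z$.
\item If $Y$ is a component of an admissible set $Z\ne Y$, then all members of $\widehat Y$ prefer $\widehat Y$ to~$\widehat Z$.
\end{enumerate}

\begin{lemma}\label{lem:encode}
If $I$ encodes~$L$, then $I$ simulates~$L$.
\end{lemma}

\begin{proof}
Let $\Gamma_\pi$ consist of the lifts of the teams in~$\pi$, the sets $P_v$ for all $v$ in these lifts, and the sets $P_v^+$ for all other $v\in B$. This map is injective.

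For (S1), let $\Gamma$ be core-stable. By (E1) and (E2), it consists of lifts and of sets $P_v$ and~$P_v^+$. By (E5), the lifts are lifts of teams. Hence $\Gamma=\Gamma_\pi$ for an outcome~$\pi$. Suppose that a team $Y$ blocks~$\pi$. Each agent in $Y$ prefers $\widehat Y$ to its coalition in~$\Gamma$, by (E4) if it is covered by $\pi$ and by (E3) otherwise. For $o\in O(Y)$, the owner of $o$ has a different view in~$\pi$. So the players of $B_o$ are at home in~$\Gamma$, and they prefer $\widehat Y$ by~(E3). Thus $\widehat Y$ blocks~$\Gamma$, a contradiction.

For (S2), let $\pi$ be firm, and suppose that every member of a coalition $C$ weakly prefers $C$ to its coalition in~$\Gamma_\pi$. We must show that $C\in\Gamma_\pi$. By (E3), nobody is worse off in $\Gamma_\pi$ than at home, so $C$ is feasible and (E2) applies. If $C=P_v$, then $P_v^+\notin\Gamma_\pi$ by (E3), so $C\in\Gamma_\pi$. If $C=P_v^+$, then $v$ lies in no lift of $\Gamma_\pi$ by (E3), so again $C\in\Gamma_\pi$. Finally, let $C=\widehat Z$. By (E4), no agent in $Z$ has a worse view in $Z$ than in~$\pi$. Since $\pi$ is firm, all components of $Z$ belong to~$\pi$. By (E5) there is only one component, and so $C\in\Gamma_\pi$.
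\end{proof}

\subsection{Min-Based EQ and AL AHGs}\label{sec:min}

In the min-based models, a player whose home is a clique of size $\tau$ leaves it only for a coalition in which each of its friends has at least $\tau$ friends. We use two such thresholds. Players with the higher one force a gadget to be used entirely or not at all. They also cannot share a coalition with a friend of small degree, so an edge of the network can express that two options exclude each other.

\begin{proposition}\label{prop:min}
From $L$ one can compute in polynomial time a network of maximum degree $O(m^2)$ that encodes $L$ both as a min-based EQ AHG and as a min-based AL AHG.
\end{proposition}

\begin{proof}
We treat both models together.

\construction
For each option $o=(x,S)$, take a complete bipartite graph with sides $U_o=\{u_1,\dots,u_{8m}\}$ and $U'_o=\{u'_1,\dots,u'_{8m}\}$, add a \emph{level player}~$g_o$, and put $B_o=U_o\cup U'_o\cup\{g_o\}$. To \emph{route} the pair $(u_j,u'_j)$ through a player $z$ means to delete the edge $u_ju'_j$ and to join $z$ to both $u_j$ and~$u'_j$. We route
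\begin{itemize}[nosep]
\item the first $4m$ pairs through the owner~$x$,
\item the next $2m+\rho(o)$ pairs through~$g_o$, and
\item one further pair through each agent in~$S$.
\end{itemize}
This uses at most $8m$ pairs. We also join $g_o$ to~$x$. So far, every player in $U_o\cup U'_o$ has exactly $8m$ friends, and the number of friends of $g_o$ is
\[
r_o=4m+2\rho(o)+1\le 6m+1 .
\]
Next, for each ordered pair $(o,o')$ of clashing options, join $g_o$ to the player $u_1$ of $U_{o'}$ by a \emph{clash edge}. Then $g_o$ has at most $7m+1<8m$ friends in~$B$.

The agents, the level players, and the members of pairs routed through level players are \emph{low} and have the threshold $\tau_v=4m$. All other base players are \emph{high} and have the threshold $\tau_v=8m$. Each clash edge thus joins a level player to a high player. Finally, let $P_v$ consist of $\tau_v-1$ new players, and make $P_v^+$ a clique. There are no other edges. The size of the network is polynomial, and its maximum degree is $O(m^2)$.

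\correctness
The agents, the level players, $\bigcup_o U_o$, and $\bigcup_o U'_o$ are four independent sets that cover~$B$. Since $\tau_v\ge 8$, the only clique of size $\tau_v$ that contains $v$ is therefore~$P_v^+$. We use Observation~\ref{obs:score} without further mention.

\begin{claim}\label{clm:home}
Let $v\in B$ and $\tau=\tau_v$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Let $v\in C\ne P_v^+$. If $\sigma_v(C)\ge\tau$, then $v$ prefers $C$ to~$P_v^+$. Otherwise $v$ prefers $P_v^+$ to~$C$.
\item Each $q\in P_v$ prefers $P_v^+$ to~$P_v$, and prefers $P_v$ to every other coalition that contains $q$ but not~$v$.
\end{enumerate}
\end{claim}

\begin{claimproof}
(i) The home $P_v^+$ has size $\tau$ and gives the score $\tau-1$. So only the case where $\sigma_v(C)=\tau-1$ and $|C|\le\tau$ needs an argument. In this case $|C|=\tau$, and every friend of $v$ in $C$ is adjacent to all other members of~$C$. Since $C$ is not a clique, $d_C(v)<\tau-1$. Under EQ this contradicts $\sigma_v(C)=\tau-1$. Under AL we have $\lambda_v(C)=\lambda_v(P_v^+)$ and $\val_v(C)<\val_v(P_v^+)$, so $v$ prefers~$P_v^+$.

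(ii) The score of $q$ is $\tau-1$ in~$P_v^+$. In a coalition $C$ without $v$ it is $|C\cap P_v|-1\le\tau-2$, with equality exactly if $P_v\subseteq C$.
\end{claimproof}

\begin{claim}
Condition \textup{(E1)} holds.
\end{claim}

\begin{claimproof}
Let $\Gamma$ be core-stable, $v\in B$, $\tau=\tau_v$, and $C=\Gamma(v)$. We show that no member of $P_v^+$ is worse off than at home. This is clear if $C=P_v^+$, so assume otherwise. Let $j=|C\cap P_v|$. Each player in $C\cap P_v$ has exactly $j$ friends in~$C$.

Suppose that $j=1$. Then $\sigma_v(C)\le1$, and the $\tau-2$ players in $P_v\setminus C$ have score at most $\tau-3$ in~$\Gamma$. Together with $v$ they form a clique in which every score is $\tau-2$. This clique blocks~$\Gamma$, a contradiction.

Suppose that $j\ge2$. Then $v$ and all players in $C\cap P_v$ have score at most $j\le\tau-1$, and $j=\tau-1$ forces $|C|>\tau$. So they all prefer~$P_v^+$. The players in $P_v\setminus C$ do so as well by Claim~\ref{clm:home}(ii). Thus $P_v^+$ blocks~$\Gamma$, again a contradiction.

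Hence $j=0$. By Claim~\ref{clm:home}(ii), $P_v\in\Gamma$, since $P_v$ would block otherwise. Its members prefer~$P_v^+$, which does not block. So $v$ weakly prefers $C$ to~$P_v^+$.
\end{claimproof}

\begin{claim}
Condition \textup{(E2)} holds.
\end{claim}

\begin{claimproof}
Let $C$ be feasible. Suppose first that $C$ meets some~$P_v$. If $v\notin C$, then $C=P_v$ by Claim~\ref{clm:home}(ii). If $v\in C$, then $\sigma_v(C)<\tau_v$, so $C=P_v^+$ by Claim~\ref{clm:home}(i).

Now let $C\subseteq B$. By Claim~\ref{clm:home}(i), $\sigma_v(C)\ge\tau_v$ for all $v\in C$. Hence every member has a friend in~$C$, and
\begin{equation}\label{eq:deg}
d_C(u)\ge\tau_v\qquad\text{whenever $u,v\in C$ are friends.}
\end{equation}
In particular, every member has at least $4m$ friends in~$C$. Moreover, $C$ contains no clash edge, because a level player has fewer than $8m$ friends in~$B$.

Let $u\in C\cap(U_o\cup U'_o)$. Disregarding clash edges, $u$ has exactly $8m$ friends in~$B$. At most $2m+\rho(o)+1<4m$ of them are low. So $u$ has a high friend in~$C$, and by~\eqref{eq:deg}, all these $8m$ friends of $u$ are in~$C$. The graph induced by $U_o\cup U'_o$ is complete bipartite minus a matching, and is thus connected. It follows that $C$ contains $B_o$, the owner of~$o$, and all agents required by~$o$. The same conclusion holds if $g_o\in C$, since at most one friend of $g_o$ in $C$ lies outside $U_o\cup U'_o$.

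Let $Q$ be the set of options $o$ with $C\cap B_o\ne\emptyset$, and let $Y=C\cap X$. Then $Y\neq\emptyset$. No two options in $Q$ clash, since $C$ contains no clash edge. An agent in $Y$ has at least $4m$ friends in~$C$, and at most $2m$ of them belong to options that it does not own. So it owns an option in~$Q$. By Observation~\ref{obs:select}, $Y$ is admissible and $C=\widehat Y$.
\end{claimproof}

It remains to compute the scores in a lift~$\widehat Z$. A lift contains no clash edge. For $o\in O(Z)$, the players in $U_o\cup U'_o$ have $8m$ friends in~$\widehat Z$, the level player has $r_o<8m$, and the owner has more than~$8m$. So the owner and the low players in $U_o\cup U'_o$ have score~$r_o$, the high players in $B_o$ have score~$8m$, and $g_o$ has score $r_o$ under EQ and $8m$ under AL.

Each of these scores reaches the player's threshold, so (E3) follows from Claim~\ref{clm:home}. Since $r_o$ increases with $\rho(o)$, we get~(E4). If $Y\ne Z$ is a component of~$Z$, then $O(Y)\subseteq O(Z)$. The members of $\widehat Y$ therefore have the same scores in $\widehat Y$ as in the larger coalition~$\widehat Z$, which gives~(E5).
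\end{proof}

With Lemma~\ref{lem:encode}, this proves Theorem~\ref{thm:sim} for the min-based models.

\subsection{Average-Based EQ and AL AHGs}\label{sec:avg}

As Example~\ref{ex:score} shows, an average reacts to every additional friend of a friend, so we cannot use the thresholds of Section~\ref{sec:min}. Instead we balance this gain against the cost of additional enemies, which turns the AHG into an additive game. We first encode $L$ by an additive game.

\begin{lemma}\label{lem:additive}
From $L$ one can compute in polynomial time a symmetric additive game with polynomially bounded weights that encodes~$L$.
\end{lemma}

\begin{proof}
Let $B_o=\{h_o\}$ and $P_v=\{v^*\}$, and put $b=|B|$ and $\kappa=b+1$.

\construction
Define a symmetric \emph{bonus} on pairs of base players. For $o=(x,S)$, let $\beta(h_o,x)=(m+1)\rho(o)\kappa$, and let $\beta(h_o,y)=\kappa$ for $y\in S$. All other bonuses are zero. Write $\beta_v(C)=\sum_{u\in C\setminus\{v\}}\beta(u,v)$. Put $\tau_x=(m+1)\kappa$ for $x\in X$, and $\tau_{h_o}=\beta_{h_o}(B)$ for each option~$o$.

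Call a pair \emph{forbidden} if it is $\{h_o,h_{o'}\}$ for clashing options $o,o'$, or if it consists of some $v^*$ and a player other than~$v$. Let $\omega(v,v^*)=\tau_v-b>0$. Let $\omega(u,v)=\beta(u,v)-1$ for each pair of base players that is not forbidden. Forbidden pairs get the weight $-\Omega$, where $\Omega$ is one more than the sum of all positive weights.

\correctness
A coalition containing a forbidden pair gives some member a negative utility. So it is not feasible and does not occur in a core-stable structure. In such a structure, $v^*$ is therefore in $\{v,v^*\}$ or alone. In the second case $v$ has utility at least $\tau_v-b$, since $\{v,v^*\}$ does not block. This proves~(E1).

Let $C\subseteq B$ contain no forbidden pair. The utility of $v\in C$ is $\beta_v(C)-(|C|-1)$, where $0\le|C|-1<b<\kappa$. Both $\beta_v(C)$ and $\tau_v$ are multiples of~$\kappa$. So $v$ prefers $C$ to its home if $\beta_v(C)\ge\tau_v$, and prefers its home otherwise. For $v=h_o$, this inequality says that $C$ contains the owner and all required agents of~$o$. For an agent~$v$, it says that $h_o\in C$ for some option $o$ owned by~$v$, because the other options contribute at most~$m\kappa$. Now (E2) follows from Observation~\ref{obs:select}, and (E3) follows as well.

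For $o\in O(Z)$, the utility of the owner of $o$ in $\widehat Z$ is more than $(m+1)\rho(o)\kappa-\kappa$ and at most $(m+1)\rho(o)\kappa+m\kappa$. This gives~(E4). Finally, two members of $\widehat Z$ with a positive bonus lie in the lift of the same component of~$Z$. Passing to that lift keeps all bonuses and reduces the size, which gives~(E5).
\end{proof}

We now replace each player of the additive game by a large block that is almost a clique. The resulting utilities are only approximately additive. This does no harm, since blocking and firmness both involve strict preferences only.

\begin{proposition}\label{prop:avg}
Let $A$ be a symmetric additive game with $M\ge2$ players and integer weights of absolute value at most $W\ge1$. In time polynomial in $M$ and~$W$, one can compute a network and an injective map $\Pi\mapsto K(\Pi)$ from the coalition structures of $A$ to those of the network, such that the following holds for average-based EQ and for average-based AL preferences.
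\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Every core-stable structure equals $K(\Pi)$ for a core-stable structure $\Pi$ of~$A$.
\item If $\Pi$ is firm, then so is $K(\Pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $W$ to be an integer. Put $\mu=100M$, $D=30\mu W$, and $p=D/50=60MW$.

\construction
For each player $a$ of~$A$, take a clique on a set $K_a$ of $D$ players, the \emph{block} of~$a$. Choose $p$ of these players as \emph{ports}, and delete the edges of one cycle through exactly the ports. For each pair $a\ne b$, add $30(W+\omega(a,b))$ edges between ports of $K_a$ and ports of~$K_b$, so that no port receives more than one new edge overall. This is possible because each block needs at most $60W(M-1)<p$ ports. Finally, add isolated players until $n+1=\mu D$.

A non-port is adjacent to the $D-1$ other players of its block and to nobody else. A port has $D-3$ friends in its block and at most one outside. For a coalition $S$ of~$A$, let $K(S)=\bigcup_{a\in S}K_a$. Let $K(\Pi)$ consist of the sets $K(S)$ for $S\in\Pi$ and of the isolated players as singletons.

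\correctness
For $a\in S$, let $e_a(S)$ be the number of edges between $K_a$ and $K(S)\setminus K_a$. Then $e_a(S)=30W(|S|-1)+30\,\omega_a(S)$, that is,
\begin{equation}\label{eq:additive}
\mu\,e_a(S)-D(|S|-1)=30\mu\,\omega_a(S).
\end{equation}

\begin{claim}\label{clm:whole}
If $a\in S\cap T$ and $\omega_a(S)>\omega_a(T)$, then every $i\in K_a$ prefers $K(S)$ to~$K(T)$.
\end{claim}

\begin{claimproof}
For $j\in K(S)$, put $\delta_j=d_{K(S)}(j)-(D-1)\in\{-2,-1,0\}$. The sum of $\delta_j$ over $K_a$ is $s=e_a(S)-2p$, and $|s|\le D/25$. Let $J$ be the set of players whose degrees are averaged in $\sigma_i(K(S))$. It arises from $K_a$ by removing at most three players and adding at most one, and $D-3\le|J|\le D$. Hence
\[
\left|\frac{1}{|J|}\sum_{j\in J}\delta_j-\frac{s}{D}\right|
\le\frac{6}{D-3}+\frac{3|s|}{D(D-3)}\le\frac{10}{D},
\]
and so
\begin{equation}\label{eq:score}
\left|\sigma_i(K(S))-\Bigl(D-1+\frac{e_a(S)-2p}{D}\Bigr)\right|\le\frac{10}{D}.
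\end{equation}
Recall that $n+1=\mu D$ and $|K(S)|=D|S|$. By \eqref{eq:additive} and~\eqref{eq:score}, $\lambda_i(K(S))$ is within $10\mu$ of $c+30\mu\,\omega_a(S)$, where $c$ does not depend on~$S$. The same holds for~$T$. Thus $\lambda_i(K(S))-\lambda_i(K(T))\ge10\mu$, and Observation~\ref{obs:score} applies.
\end{claimproof}

A coalition \emph{splits} $K_a$ if it contains some but not all of its players. The deleted cycle is needed for the next claim. Without it, a port with AL preferences could gain by leaving its block and keeping only its outside friend.

\begin{claim}\label{clm:split}
If $C$ splits~$K_a$, then every $i\in C\cap K_a$ prefers $K_a$ to~$C$.
\end{claim}

\begin{claimproof}
Every port has at most $D-2$ friends in total. Every non-port in $C\cap K_a$ has at most $D-2$ friends in~$C$, because $C$ misses a player of~$K_a$. These two cases cover $i$ and all its friends in~$C$, so $\sigma_i(C)\le D-2$. By~\eqref{eq:score}, $\sigma_i(K_a)\ge D-1-\frac1{25}-\frac{10}D>D-\frac32$. Thus $\lambda_i(K_a)-\lambda_i(C)\ge\mu D/2-D\ge1$, and Observation~\ref{obs:score} applies.
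\end{claimproof}

To prove (a), let $\Gamma$ be core-stable. An isolated player prefers being alone to every other coalition, so it is alone in~$\Gamma$. If some coalition of $\Gamma$ splits~$K_a$, then so does every coalition of $\Gamma$ that meets~$K_a$, and $K_a$ blocks by Claim~\ref{clm:split}. Hence $\Gamma=K(\Pi)$ for some~$\Pi$. If a coalition $S$ blocked~$\Pi$, then $K(S)$ would block $\Gamma$ by Claim~\ref{clm:whole}.

To prove (b), let $\Pi$ be firm and $C\notin K(\Pi)$. We find a member of $C$ who is worse off than in~$K(\Pi)$. If $C$ contains an isolated player, that player will do. Suppose next that $C$ splits some~$K_a$. By firmness, $\Pi(a)=\{a\}$ or $\omega_a(\Pi(a))>0$. So the members of $C\cap K_a$ weakly prefer $K(\Pi(a))$ to $K_a$ by Claim~\ref{clm:whole}, and they prefer $K_a$ to $C$ by Claim~\ref{clm:split}. In the remaining case, $C=K(S)$ for some $S\notin\Pi$. Then $\omega_a(\Pi(a))>\omega_a(S)$ for some $a\in S$, and Claim~\ref{clm:whole} applies to the members of~$K_a$.
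\end{proof}

By Lemmas~\ref{lem:encode} and~\ref{lem:additive}, $L$ is simulated by a symmetric additive game with polynomially bounded weights. By Proposition~\ref{prop:avg}, composing this simulation with $\Pi\mapsto K(\Pi)$ preserves (S1) and~(S2). This completes the proof of Theorem~\ref{thm:sim}, and with it the proof of Theorem~\ref{thm:main}.

\section{Core Existence in ACFGs}\label{sec:acfg}

In an ACFG~\cite{KCR}, a player evaluates the whole coalition structure. Write $\val_j(\Gamma)=\val_j(\Gamma(j))$, and let $J_i=F_i\cup\{i\}$ under EQ and $J_i=F_i$ under AL. Put $s_i(\Gamma)=\sum_{j\in J_i}\val_j(\Gamma)$. The \emph{sum-based EQ} utility of $i$ is $s_i(\Gamma)$, and its \emph{sum-based AL} utility is $\val_i(\Gamma)+w\,s_i(\Gamma)$ with $w\ge n^3$. In both cases $i$ prefers a larger value of~$s_i$. The \emph{min-based} models use the minimum in place of the sum.

Let $\Gamma_{C\to\emptyset}$ be the structure obtained from $\Gamma$ when the members of $C$ leave their coalitions and form~$C$. Blocking, weak blocking, and firmness are defined as before, except that the members of $C$ now compare $\Gamma_{C\to\emptyset}$ with~$\Gamma$.

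\begin{theorem}\label{thm:acfg}
For sum-based EQ and AL ACFGs, every local game can be simulated in polynomial time. Consequently, \textsc{Core-Existence} and \textsc{Strict-Core-Existence} are \Sig-complete, verifying strict core stability is \conp-complete, and Corollary~\ref{cor:universal} holds for these two models as well.
\end{theorem}

\begin{proof}
It suffices to prove statements (a) and (b) of Proposition~\ref{prop:avg} for the same network. An isolated player still prefers being alone. It is therefore alone in every core-stable structure, and it settles (b) for every coalition $C$ containing it. So we only need to compare structures in which all isolated players are alone. Their coalitions have size at most $MD=\mu D/100$. Let $i\in K_a$, and note that $|J_i|\le D$.

We first compare structures that split no block. For $S=\Pi(a)$, equation~\eqref{eq:additive} gives
\[
\sum_{j\in K_a}\val_j(K(\Pi))=\mu D\bigl(D(D-1)-2p+e_a(S)\bigr)-D\bigl(D|S|-1\bigr)=c'+30\mu D\,\omega_a(S),
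\]
where $c'$ does not depend on~$\Pi$. The sets $J_i$ and $K_a$ differ in at most four players. Between $K(\Pi)$ and $K(\Pi')$, each of these players gains or loses at most one friend, so its valuation changes by less than $2\mu D$. Hence
\begin{equation}\label{eq:acfgwhole}
\omega_a(\Pi(a))>\omega_a(\Pi'(a))\quad\text{implies}\quad s_i(K(\Pi))>s_i(K(\Pi')).
\end{equation}

Next, suppose that $K_a$ lies within one coalition of $\Gamma$ but is split in~$\Gamma'$. Suppose also that the friend of $i$ outside~$K_a$, if there is one, has at most one more friend in its coalition in $\Gamma'$ than in~$\Gamma$. When we pass from $\Gamma$ to~$\Gamma'$, each of the at least $D-p-1$ non-ports in $J_i$ loses a friend. Each of the at most $p+1$ ports in $J_i$ gains at most one. Therefore
\begin{equation}\label{eq:acfgsplit}
s_i(\Gamma)-s_i(\Gamma')\ge\mu D\,(D-2p-2)-D\cdot\frac{\mu D}{100}>0 .
\end{equation}

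For (a), suppose that a core-stable structure $\Gamma'$ splits~$K_a$, and let $\Gamma=\Gamma'_{K_a\to\emptyset}$. A player outside $K_a$ has at most one friend in~$K_a$, so \eqref{eq:acfgsplit} applies to all $i\in K_a$, and $K_a$ blocks. Hence $\Gamma'=K(\Pi)$ for some~$\Pi$. Since $K(\Pi)_{K(S)\to\emptyset}=K(\Pi_{S\to\emptyset})$, it follows from \eqref{eq:acfgwhole} that $\Pi$ is core-stable.

For (b), let $\Pi$ be firm, $\Gamma=K(\Pi)$, and $C\notin\Gamma$. In~$\Gamma$, every port is together with all but at most one of its friends. So if $C$ splits~$K_a$, then \eqref{eq:acfgsplit} applies with $\Gamma'=\Gamma_{C\to\emptyset}$, and the members of $C\cap K_a$ are worse off. Otherwise $C=K(S)$ for some $S\notin\Pi$, and by firmness and~\eqref{eq:acfgwhole}, the members of some block in $C$ are worse off.
\end{proof}

The min-based construction does not carry over, as the following leximin argument shows.

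\begin{proposition}
Every min-based EQ ACFG has a core-stable coalition structure.
\end{proposition}

\begin{proof}
Choose $\Gamma$ so that the vector of all valuations, sorted in nondecreasing order, is lexicographically largest. Suppose that $C$ blocks~$\Gamma$, and let $\Gamma'=\Gamma_{C\to\emptyset}$. Put $T=\bigcup_{i\in C}J_i$ and $\nu=\min_{j\in T}\val_j(\Gamma)$. Every $i\in C$ has utility at least $\nu$ in~$\Gamma$, and hence more than $\nu$ in~$\Gamma'$. So $\val_j(\Gamma')>\nu$ for all $j\in T$. A player outside $T$ loses no friend and gains no enemy, so its valuation does not decrease. Thus, for each $\nu'\le\nu$, the number of players with valuation at most $\nu'$ does not increase, and for $\nu'=\nu$ it decreases. This contradicts the choice of~$\Gamma$.
\end{proof}

\section{Conclusions and Open Questions}

The existence problems for the core and the strict core are now classified for all six models of AHGs. They are trivial in the two SF models and \Sig-complete in the four EQ and AL models. Under min-based equal treatment, it matters greatly whom the players care about. If only the friends in their own coalition count, core existence is \Sig-complete. If all their friends count, the core is never empty.

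Several cases remain open. Among ACFGs, we have not classified core existence for min-based AL preferences, or strict core existence for min-based EQ and AL preferences. Our result on verifying strict core stability covers neither these two models nor the SF models.

Our average-based networks have unbounded degree, because the construction needs the gain from one edge to be comparable to the cost of the enemies in a block. Does \Sig-hardness persist for bounded degree there as well? It would also be interesting to know which classes of networks guarantee a nonempty core in the four models, and whether existence becomes easier on planar networks or on networks of bounded treewidth.

\end{document}
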